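# On nonparametric classification without mixing: an integral test for functional Bernoulli shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification from training data that are a stationary function of i.i.d. innovations. No mixing is assumed. The curves lie in a separable metric space and are approximated in $L^p$, $1\le p<\infty$, at a rate $\delta_m$ by functions of the last $m$ innovations. Suppose that balls of radius $r$ have probability $O(\psi(r))$, where $\psi(r)/r^a$ is nondecreasing for some $a>0$. We prove that an edited moving window rule is strongly consistent for all such processes, under the covering number condition of the i.i.d. theory (with $h/3$ in place of $h/2$), if and only if
$$\int_0^1\inf_{m\ge1}\big\{(\delta_m/r)^p+m\psi(r)\big\}\,\frac{dr}{r}<\infty .$$
In $\mathbb R^d$ no assumption on the distribution is needed. Rules with a continuous, compactly supported kernel are strongly consistent for all processes of rate $\delta$ and all $h\to0$ with $nh^d\to\infty$ if and only if the test holds with $\psi(r)=r^d$. Hence $L^p$-$m$-approximability is sufficient exactly when $d\ge2$. In contrast, for every positive rate and every deterministic $h\downarrow0$, the unedited moving window rule is inconsistent for some process.

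**Mathematics Subject Classification.** 62G08, 62H30, 62M10.

**Keywords and phrases.** Moving window rule, functional time series, $L^p$-$m$-approximability, covering number, strong consistency.

## 1. Introduction

Curves obtained by cutting a long record into days or weeks are rarely independent, and two descriptions of their dependence are in common use. Nonparametric functional statistics relies mostly on mixing coefficients. Functional time series analysis relies mostly on the $L^p$-$m$-approximability of [13], a relative of the physical dependence of [20]. It asks that the data be a function of i.i.d. innovations and move little when remote innovations are replaced. This can be read off the equations of a model, and it holds for autoregressions that are not mixing (see [2]). However, it directly controls only Lipschitz functions of the data, whereas a nonparametric classifier inspects smaller and smaller balls.

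Let $(\mathcal F,\rho)$ be a separable metric space and let $(X,Y)$ have law $P$ on $\mathcal F\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The error probability $L(g)=P\{(x,y):g(x)\ne y\}$ is minimized by the Bayes rule $g^*=\mathbb 1_{\{\eta\ge1/2\}}$, and $L^*=L(g^*)$. The training data $(X_1,Y_1),\dots,(X_n,Y_n)$ come from a stationary process with marginal $P$. Given a smoothing factor $h=h_n>0$, the moving window rule is
$$g_n(x)=1\quad\text{if and only if}\quad\sum_{i=1}^n(2Y_i-1)\mathbb 1_{\{X_i\in B_{x,h}\}}>0,\tag{1.1}$$
where $B_{x,h}$ is the closed ball with center $x$ and radius $h$. A rule is consistent if $\mathbb EL(g_n)\to L^*$, and strongly consistent if $L(g_n)\to L^*$ almost surely.

For independent data in $\mathbb R^d$, kernel rules are strongly consistent for every $P$ when $h\to0$ and $nh^d\to\infty$ (see [6, 7]). In function spaces, Abraham, Biau and Cadre [1] prove consistency of (1.1) under a Besicovitch condition, provided that covering numbers at scale $h/2$ are $o(n)$. Younso [22] keeps this condition on $h$ for polynomially $\alpha$-mixing data that obey a bound on joint ball probabilities. He also obtains strong consistency under $\beta$-mixing and a more restrictive condition on $h$. His results raise the question studied here: *how much dependence can be tolerated before the i.i.d. condition on $h$ has to be changed?* Some restriction is unavoidable, since no rule is consistent for all ergodic processes [17].

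Without mixing, the results known to us require additional structure. For linear processes with smooth innovation densities, [10, 21] show that kernel density estimates can behave as in the independent case even under long memory. Other work assumes densities together with near epoch dependence [15], uses coefficients built on distribution functions on the line [4], or assumes geometric decay and loses a power of $\log n$ in the condition on $h$ [11]. Support vector machines on compact subsets of $\mathbb R^d$ are treated in [19] under decay of correlations for Lipschitz functions.

We answer the question exactly, in the worst case over all functions of i.i.d. innovations with a given $L^p$ approximation rate, $1\le p<\infty$.

- Under a regular bound on small ball probabilities, the integral test of the abstract decides whether an edited version of (1.1) works for all $h\to0$ with covering numbers $o(n)$ at scale $h/3$. When the test fails, the sample may contain only $o(n)$ distinct curves (Theorem 3.3).
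- The rule (1.1) itself can fail at any positive rate, for any deterministic $h\downarrow0$ (Theorem 3.6). So mixing cannot simply be replaced by approximability in [22].
- In $\mathbb R^d$ the test decides the question for continuous, compactly supported kernels and arbitrary distributions, and also for $L^1$ density estimation (Theorem 4.2).
- With a data-driven $h$, the edited rule is strongly consistent for all distributions and all polynomial rates (Theorem 5.1).

The obvious approach replaces the data by an $m$-dependent sequence with $\delta_m\ll h$, which multiplies the required sample size by $m$. This loss is avoidable. For the process to revisit a window after $m$ steps, the fresh innovations must by chance bring it within about $\delta_m$ of that window. The higher the dimension, the less likely this is. Enlarging a ball to control early returns is a familiar device in recurrence theory (see [18]). We apply it at all scales simultaneously, and show by a coalescing construction that the resulting condition is necessary.

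## 2. Dependence conditions and preliminaries

Throughout, $p\in[1,\infty)$ is fixed, $\delta=(\delta_m)_{m\ge1}$ is a positive nonincreasing sequence, and $\|\cdot\|_p$ is the $L^p$ norm. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** Let $\xi_t$ and $\xi'_{t,j}$, for $t\in\mathbb Z$ and $j\ge1$, be i.i.d. random elements. A *Bernoulli shift* is a process $(X_t,Y_t)=\Phi(\xi_t,\xi_{t-1},\dots)$ with $\Phi$ measurable. For $m\ge1$ put
$$(X_t^{(m)},Y_t^{(m)})=\Phi(\xi_t,\dots,\xi_{t-m+1},\xi'_{t,m},\xi'_{t,m+1},\dots),\qquad \nu_p(m)=\big\|\min\{1,\rho(X_0,X_0^{(m)})\}\big\|_p .$$
The process *has rate* $\delta$ if $\nu_p(m)=O(\delta_m)$.

**Remark 2.2.** Bernoulli shifts are stationary and ergodic. No rate is imposed on the labels. We only use $\mathbb P(Y_0\ne Y_0^{(m)})\to0$, which always holds by martingale convergence.

The curves are called $L^p$-$m$-approximable if $\sum_m\|\rho(X_0,X_0^{(m)})\|_p<\infty$. This implies $\nu_p(m)=O(1/m)$. Indeed, $\nu_p(m)\le2\nu_p(j)$ for $j\le m$, as one sees by comparing $X_0$ and $X_0^{(m)}$ with a third version that shares only the last $j$ innovations with them.

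**Definition 2.3.** A *gauge* is a function $\psi:(0,1]\to(0,\infty)$ such that $\psi(r)/r^a$ is nondecreasing for some $a>0$. The *integral test* for $(\delta,\psi)$ is the condition
$$\int_0^1\kappa(r)\,\frac{dr}r<\infty,\qquad\text{where}\quad\kappa(r)=\inf_{m\ge1}\Big\{\frac{\delta_m^p}{r^p}+m\psi(r)\Big\}.\tag{2.1}$$

**Lemma 2.4.** *For every $b>1$, (2.1) is equivalent to $\sum_{l\ge0}\kappa(b^{-l})<\infty$. For $\psi(r)=r^d$ with $d>0$, it is equivalent to*
$$\sum_{m\ge1}\frac1m\,\big(m\,\delta_m^d\big)^{p/(p+d)}<\infty.\tag{2.2}$$

Let $P_n$ and $\mu_n$ be the empirical measures of the pairs and of the curves. We measure how well the sample fills the space at scale $h$ by
$$\mathcal M_h(P_n,P)=\inf\ \Pr\{\rho(X',X)>h\ \text{ or }\ Y'\ne Y\}.$$
The infimum is over all couplings of $(X',Y')\sim P_n$ and $(X,Y)\sim P$, with the sample held fixed. This quantity is nonincreasing in $h$. Similar transport costs are used in robust classification (see [3]).

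We also need the bounded difference inequality of [16].

**Lemma 2.5.** *Let $V$ be a function of finitely many independent random elements that changes by at most $c_i$ when the $i$th is changed. Then $\mathbb P(V>\mathbb EV+\epsilon)\le\exp(-2\epsilon^2/\sum_ic_i^2)$ for all $\epsilon>0$.*

## 3. Strong consistency in function space without mixing

As in [1, 22], fix increasing, totally bounded Borel sets $\mathcal F_k$ with $\mu(\bigcup_k\mathcal F_k)=1$. They exist by separability. Let $\mathcal N_k(s)$ be the least number of open balls of radius $s$ that cover $\mathcal F_k$.

**Assumption 3.1.** There is $C_0\ge1$ such that $\mu(B_{x,r})\le C_0\psi(r)$ for all $x\in\mathcal F$ and $0<r\le1$.

**Assumption 3.2.** $h_n\to0$, and $\mathcal N_k(h_n/3)/n\to0$ for every $k$.

Let $E$ be a largest subset of $\{1,\dots,n\}$ such that $\rho(X_i,X_j)>2h$ whenever $i,j\in E$ and $Y_i\ne Y_j$. Ties are broken lexicographically. The *edited moving window rule* $\tilde g_n$ is (1.1) with the sum restricted to $i\in E$.

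This editing step is a minimum vertex cover problem in a bipartite graph and is taken from [8] (see also [14]). It removes the need for a Besicovitch condition. For independent data, other rules that need no such condition are given in [9, 12].

**Theorem 3.3.** *Let $\psi$ be a gauge.*

*(a) Suppose that (2.1) holds, and consider a Bernoulli shift with rate $\delta$ that satisfies Assumption 3.1. With probability one, simultaneously for all sequences $(h_n)$ satisfying Assumption 3.2,*
$$\mathcal M_{h_n}(P_n,P)\to0\qquad\text{and}\qquad L(\tilde g_n)\to L^*.$$

*(b) Suppose that (2.1) fails. There is a Bernoulli shift with rate $\delta$, with curves in a compact subset of $L^2[0,1]$ and satisfying Assumption 3.1, for which the number $D_n$ of distinct values among $X_1,\dots,X_n$ satisfies $\mathbb ED_n=o(n)$. For this process $L^*=0$, and for some deterministic $(h_n)$ satisfying Assumption 3.2,*
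$$\limsup_n\mathbb EL(\tilde g_n)=\limsup_n\mathbb EL(g_n)=1.$$

**Corollary 3.4.** *For a gauge $\psi$, the following are equivalent.*

1. *The integral test (2.1) holds.*
2. *In every separable metric space, $\tilde g_n$ is strongly consistent for every Bernoulli shift with rate $\delta$ and every deterministic $(h_n)$ satisfying Assumptions 3.1 and 3.2.*
3. *The same statement holds with "consistent" in place of "strongly consistent".*

**Remark 3.5.** Take $\psi(r)=\exp(-r^{-b})$ with $b>0$, a typical small ball bound for random curves, and $\delta_m=(\log(m+1))^{-\gamma}$ with $\gamma>0$. Then (2.1) holds if and only if $\gamma>1/b$. For sufficiency choose $m=\lceil\exp(r^{-b}/2)\rceil$. For necessity, splitting at $m=\exp(r^{-b})$ shows that $\kappa$ is bounded away from zero when $\gamma\le1/b$. Thus logarithmic decay of the dependence can be enough in infinite dimension.

The editing step cannot be dropped from a distribution-free theory, even on the real line and with constant $\eta$.

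**Theorem 3.6.** *Let $\delta$ be any positive nonincreasing sequence and let $h_n\downarrow0$ be deterministic. There is a Bernoulli shift in $\mathbb R\times\{0,1\}$, with i.i.d. labels, $\eta\equiv5/9$ and $|X_0-X_0^{(m)}|\le\delta_m$ for all $m$, such that*
$$\limsup_n\mathbb EL(g_n)\ge L^*+1/288.$$
*The support of $\mu$ is compact, and its covering number at scale $h_n/2$ is $o(n)$. Moreover, $\mathbb P(X_i\in B,X_j\in B)\le3\mu(B)^{3/2}$ for $i\ne j$ and every ball $B$ centered in the support.*

## 4. Universal consistency in finite dimension

When the metric is finite-dimensional, for instance when curves are compared through $d$ fixed scores, Assumption 3.1 can be dispensed with.

**Assumption 4.1.** There are $d>0$ and $C_0\ge1$ such that, for $0<s\le r$, a ball of radius $r$ contains at most $C_0(r/s)^d$ points at mutual distances greater than $s$.

Let $K:[0,\infty)\to[0,\infty)$ be continuous, with $K(0)>0$ and $K=0$ on $[1,\infty)$. The kernel rule $g_n^K$ is (1.1) with the indicator replaced by $K(\rho(x,X_i)/h)$. On Euclidean $\mathbb R^d$ we also consider the density estimate
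$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nH\Big(\frac{x-X_i}h\Big),$$
where $H$ is any integrable function with $\int H=1$.

**Theorem 4.2.** *(a) Suppose that Assumption 4.1 and (2.2) hold, and consider any Bernoulli shift with rate $\delta$. With probability one, simultaneously for all sequences with $h_n\to0$ and $nh_n^d\to\infty$,*
$$L(g_n^K)\to L^*\qquad\text{and}\qquad L(\tilde g_n)\to L^*.$$
*If in addition $\mathcal F=\mathbb R^d$ and $X$ has a density $f$, then also $L(g_n)\to L^*$ and $\int|f_n-f|\to0$.*

*(b) Suppose that $d$ is an integer and that (2.2) fails. There are a Bernoulli shift with rate $\delta$ and $X$ uniform on $[0,1]^d$, and a deterministic sequence with $h_n\to0$ and $nh_n^d\to\infty$, for which none of these four limits holds, even in probability.*

The assertion about $f_n$ identifies the rates for which Devroye's $L^1$ consistency theorem [5] keeps its i.i.d. form.

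**Corollary 4.3.** *Let $1\le p<\infty$. The rule $g_n^K$ on $\mathbb R^d$ is strongly consistent for all Bernoulli shifts with $L^p$-$m$-approximable $(X_t)$, and all $h_n\to0$ with $nh_n^d\to\infty$, if and only if $d\ge2$.*

**Remark 4.4.** Assumption 4.1 remains true when $d$ is increased. For $\delta_m=m^{-\gamma}$, the rules $g_n^K$ and $\tilde g_n$ are therefore strongly consistent if $h\to0$ and $nh^D\to\infty$ for some $D\ge d$ with $D>1/\gamma$. Plain blocking would give $D=d+1/\gamma$.

## 5. Smoothing factor selection and examples

Assumption 3.2 involves the unknown $\mu$. The following choice of $h$ does not. Fix a dense sequence $(z_i)$ in $\mathcal F$ and, for $n\ge2$, let $S_n=\{1/k:1\le k\le\lceil\log n\rceil\}$. Let $\hat s_n$ be the smallest $s\in S_n$ such that at most $sn$ of the observations lie outside
$$\bigcup_{i\le\lceil\sqrt n\rceil}B_{z_i,s/2}.$$
The value $s=1$ always qualifies.

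**Theorem 5.1.** *In a separable metric space, the edited rule with $h=3\hat s_n$ is strongly consistent for every Bernoulli shift such that $\nu_p(m)=O(m^{-\gamma})$ for some $\gamma>0$, whatever its marginal $P$. In particular, this holds when the curves are $L^p$-$m$-approximable.*

**Example 5.2.** Let $X_t=\sum_{j\ge0}\Psi_j\xi_{t-j}$ in a separable Hilbert space. Suppose that the innovations are centered and square integrable, and that $\|\Psi_j\|=O(j^{-\gamma})$ with $\gamma>1/2$. The labels may be any measurable function of present and past innovations and of additional i.i.d. noise. Then $\nu_2(m)=O(m^{1/2-\gamma})$, so Theorem 5.1 applies.

Theorem 4.2(a) applies to any $d$ fixed scores of $X_t$ when $\gamma>1/2+1/d$, with $L^*$ the Bayes error based on these scores. For $d\ge3$ this includes long memory, even with discrete innovations.

Finally, suppose that $\Psi_0$ is the identity and that, for every $d$, the first $d$ coordinates of $\xi_0$ in some orthonormal basis have a bounded density. Conditioning on the past gives Assumption 3.1 with $\psi(r)=r^d$ for every $d$. Theorem 3.3(a) then applies for all $\gamma>1/2$.

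## 6. Proofs

**Proof of Lemma 2.4.** If $r\le r'\le br$, then $\kappa(r)\le b^p\kappa(r')$. Comparing $\kappa$ on $[b^{-l-1},b^{-l}]$ with its values at the endpoints gives the first assertion.

Let $\psi(r)=r^d$ and define $r_k$ by $r_k^{p+d}=2^{-k}\delta_{2^k}^p$. Then $r_{k+1}\le2^{-1/(p+d)}r_k$. For large $k$ and $r_{k+1}\le r\le r_k$,
$$2^kr^d\le\kappa(r)\le2^{k+2}r^d.$$
The upper bound comes from $m=2^{k+1}$. For the lower bound, use the second term in $\kappa$ when $m\ge2^k$ and the first when $m<2^k$.

Hence the integral in (2.1) over $[r_{k+1},r_k]$ is comparable to $2^kr_k^d=(2^k\delta_{2^k}^d)^{p/(p+d)}$. The terms of (2.2) are nonincreasing, so Cauchy condensation completes the proof. □

Suppose now that (2.1) holds. Let $m_l'$ attain the infimum defining $\kappa(2^{-l})$, and put $m_l=m_0'+\dots+m_l'$. This sequence is strictly increasing. Since $\psi(2^{-l})\le2^{-a(l-j)}\psi(2^{-j})$ for $j\le l$, Lemma 2.4 gives
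$$\sum_l(2^l\delta_{m_l})^p<\infty,\qquad\sum_lm_l\,\psi(2^{-l})<\infty.\tag{6.1}$$
For $0<s\le1/2$, let $J=J(s)$ be the integer with $2^{-J}/4<s\le2^{-J}/2$.

**Lemma 6.1.** *Assume (2.1), and consider a Bernoulli shift with rate $\delta$. For each $\epsilon\in(0,1/2)$ there are constants $C_\epsilon\ge1$ and $s_\epsilon>0$, and random variables $\chi_n$ with $\limsup\chi_n\le\epsilon$ almost surely, with the following property.*

*Let $s\le s_\epsilon$, let $x_1,\dots,x_N\in\mathcal F$, and let $Q\ge N$ satisfy*
$$\sum_{i=1}^N\mu(B_{x_i,r})\le Q\psi(r)\qquad\text{for }s\le r\le1.\tag{6.2}$$
*Write $O_r=\mathcal F\setminus\bigcup_iB_{x_i,r}$. For each $n$ there is a random variable $V$ such that*
$$\mathcal M_{9s/4}(P_n,P)\le V+2\chi_n+2\epsilon+\min\{\mu(O_s),\mu_n(O_{s/2})\}.\tag{6.3}$$
*If $Q\le\epsilon^2n/C_\epsilon$ and $m_J\le n$, then*
$$\mathbb P(V>2\epsilon)\le\exp\big(-\epsilon^2n/(24m_J)\big).\tag{6.4}$$

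**Proof.** *Step 1: truncation.* Put $e_l=2^{-l}/32$ and
$$G_t=\big\{Y_t=Y_t^{(m_{l_0})},\ \ \rho(X_t,X_t^{(m_l)})\le e_l\text{ for all }l\ge l_0\big\}.$$
By Markov's inequality, (6.1) and Remark 2.2, we can fix $l_0$ so that $\mathbb P(G_t^c)\le\epsilon$. Let $\chi_n=n^{-1}\sum_{t=1}^n\mathbb 1_{G_t^c}$. The ergodic theorem gives $\limsup\chi_n\le\epsilon$. Choose $s_\epsilon$ so that $s\le s_\epsilon$ implies $J>l_0$.

Partition $\bigcup_iB_{x_i,s}$ into Borel sets $A_i\subset B_{x_i,s}$. For $y\in\{0,1\}$, let $I_t(i,y)$ be the indicator of the event
$$X_t^{(m_J)}\in A_i,\qquad Y_t^{(m_{l_0})}=y,\qquad\rho(X_t^{(m_J)},X_t^{(m_l)})\le2e_l\ \text{ for }l_0\le l<J.$$
The last requirement holds on $G_t$. The variable $I_t(i,y)$ depends only on $\xi_t,\dots,\xi_{t-m_J+1}$ and $(\xi'_{t,j})_j$. Put
$$\pi_{i,y}=\mathbb EI_0(i,y),\qquad V=\sum_{i,y}\Big|\frac1n\sum_{t=1}^nI_t(i,y)-\pi_{i,y}\Big|.$$

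*Step 2: returns to a cell.* Let $m_l\le u<m_{l+1}$ with $l_0\le l<J$. If $I_u(i,y)=1$, then $X_u^{(m_l)}$ lies within $s+2e_l\le2^{-l-1}$ of $x_i$. Now $X_u^{(m_l)}$ has law $\mu$ and is independent of $I_0(i,y)$. Therefore
$$\mathbb E\,I_0(i,y)I_u(i,y)\le\pi_{i,y}\,\mu(B_{x_i,2^{-l-1}}).$$
For $0\le u<m_{l_0}$ we bound this expectation by $\pi_{i,y}$. For $u\ge m_J$ the two indicators are independent. Thus
$$\operatorname{var}\Big(\frac1n\sum_{t=1}^nI_t(i,y)\Big)\le\frac{2\pi_{i,y}}n\Big(m_{l_0}+\sum_{l=l_0+1}^Jm_l\,\mu(B_{x_i,2^{-l}})\Big).$$
Since $\sum_{i,y}\pi_{i,y}\le1$, the Cauchy–Schwarz inequality and (6.2) give
$$(\mathbb EV)^2\le\frac{C_\epsilon Q}n,\qquad C_\epsilon=4\Big(m_{l_0}+\sum_lm_l\psi(2^{-l})\Big).$$

*Step 3: concentration.* Suppose that $m_J\le n$. Group the independent elements $(\xi_t,(\xi'_{t,j})_j)$, $2-m_J\le t\le n$, into at most $3n/m_J$ consecutive blocks of length at most $m_J$. One block influences at most $2m_J$ times $t$, so changing it changes $V$ by at most $4m_J/n$. Lemma 2.5 and Step 2 give (6.4).

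*Step 4: coupling.* Let $P_n^{i,y}$ put mass $n^{-1}\mathbb 1_{G_t}I_t(i,y)$ at $(X_t,Y_t)$ for each $t\le n$, and let $P^{i,y}=\mathbb EP_n^{i,y}$. Both measures are carried by $B_{x_i,9s/8}\times\{y\}$, because $e_J<s/8$. Also $\sum_{i,y}P_n^{i,y}\le P_n$ and $\sum_{i,y}P^{i,y}\le P$.

Write $|\cdot|$ for total mass. For each $(i,y)$, couple a mass $\min\{|P_n^{i,y}|,|P^{i,y}|\}$ of these two measures, and couple the remainders arbitrarily. This shows that
$$1-\mathcal M_{9s/4}(P_n,P)\ge\max\Big\{\sum_{i,y}|P_n^{i,y}|,\sum_{i,y}|P^{i,y}|\Big\}-\sum_{i,y}\big||P_n^{i,y}|-|P^{i,y}|\big|.$$
The last sum is at most $V+\chi_n+\epsilon$. The two sums in the maximum are at least $1-\mu_n(O_{s/2})-\chi_n$ and $1-\mu(O_s)-\epsilon$, respectively. This proves (6.3). □

**Lemma 6.2.** *For any Bernoulli shift, with probability one, $L(\tilde g_n)\to L^*$ for every sequence $h_n\to0$ such that $\mathcal M_{h_n}(P_n,P)\to0$.*

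**Proof.** All retained observations in one window have the same label. Hence $\tilde g_n=Y_i$ on $B_{X_i,h}$ for each $i\in E$, and
$$L(\tilde g_n)\le\mathcal M_h(P_n,P)+1-|E|/n.$$

Given a rational $\epsilon>0$, choose closed sets $F_y\subset\{g^*=y\}$ with $\mu(F_0\cup F_1)>1-\epsilon$. After removing from $F_1$ a sufficiently small neighborhood of $F_0$, we may assume that the two sets are at positive distance.

For small $h$, the set $\{i:X_i\in F_{Y_i}\}$ is then a candidate for $E$. By the ergodic theorem,
$$\liminf_n|E|/n\ge\mathbb P(X\in F_Y)\ge1-L^*-\epsilon.\qquad\square$$

**Proof of Theorem 3.3(a).** Fix a rational $\epsilon\in(0,1/2)$ and $k$ with $\mu(\mathcal F_k)\ge1-\epsilon$. For large $j$ put
$$n_j=\lceil(1+\epsilon)^j\rceil,\qquad Q_j=\epsilon^2n_j/C_\epsilon,\qquad s_j=\tfrac43\inf\{s>0:C_0\mathcal N_k(s)\le Q_j\}.$$
Total boundedness gives $s_j\to0$. Also $s_j>0$, since $1/2\le C_0\mathcal N_k(s)\psi(s)$ for $s\le1$ and $\psi(0+)=0$.

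Apply Lemma 6.1 with $n=n_j$, $s=s_j$, $Q=Q_j$ and the centers of a minimal cover of $\mathcal F_k$ at scale $s_j$. Assumption 3.1 gives (6.2), and $\mu(O_{s_j})\le\epsilon$.

Write $J_j=J(s_j)$. Taking $r=2^{-J_j}$ in (6.2) gives $n_j\psi(2^{-J_j})\ge1/2$. As $n_j$ grows geometrically,
$$\sum_j\frac{m_{J_j}}{n_j}\le\sum_lm_l\sum_{j:\,n_j\psi(2^{-l})\ge1/2}\frac1{n_j}\le C\sum_lm_l\psi(2^{-l})<\infty.$$
In particular $m_{J_j}\le n_j$ for large $j$. By (6.4), the inequality $e^{-x}\le1/x$ and the Borel–Cantelli lemma, almost surely $V\le2\epsilon$ for all large $j$. Hence (6.3) gives
$$\limsup_j\mathcal M_{9s_j/4}(P_{n_j},P)\le7\epsilon\quad\text{almost surely}.\tag{6.5}$$

If $n_j\le n<n_{j+1}$, then $P_n\ge(1-\epsilon)P_{n_j}$, so $\mathcal M_h(P_n,P)\le\mathcal M_h(P_{n_j},P)+\epsilon$ for every $h$. Under Assumption 3.2, for large such $n$ we have $C_0\mathcal N_k(h_n/3)\le Q_j$, and therefore $9s_j/4\le h_n$. It follows that $\limsup_n\mathcal M_{h_n}(P_n,P)\le8\epsilon$.

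The exceptional null set does not depend on $(h_n)$. Let $\epsilon\to0$ and apply Lemma 6.2. □

We turn to necessity. Multiplying $\psi$ by a constant, assume that $\psi(1)=1$. Let $w_l=2^{-b_l}$, with $b_l$ an integer, satisfy
$$\psi(4^{-l})\le w_l<2\psi(4^{-l}).$$
Equip $\mathbb G=\{0,1\}^{\mathbb N}$ with its uniform law. A *cell of level $l$* is a subset of $\mathbb G$ obtained by fixing the first $b_l$ digits. It has mass $w_l$.

**Lemma 6.3.** *Suppose that (2.1) fails. Let $\iota:\mathbb G\to\mathcal F$ map every cell of level $l$ to a set of diameter at most $C4^{-l}$. There is a Bernoulli shift $X_t=\iota(W_t)$ with rate $\delta$, with $W_t$ uniform on $\mathbb G$, such that $\mathbb ED_n=o(n)$.*

**Proof.** *Step 1: choice of levels.* By Lemma 2.4, $\sum_l\kappa(4^{-l})=\infty$. Choose $0<q_l\le\kappa(4^{-l})/2$ with $q_l\to0$ and $\sum_lq_l=\infty$. Fix $\theta\in(1,2]$ with $\theta<4^a$, and let
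$$\Lambda=\{l:\ q_j\le\theta^{|j-l|}q_l\text{ for all }j\}.$$
For any $l$, an index $j$ maximizing $q_j\theta^{-|j-l|}$ belongs to $\Lambda$ by the triangle inequality, and it satisfies $q_l\le q_j\theta^{-|j-l|}$. Summing over $l$ shows that $\sum_{l\in\Lambda}q_l=\infty$.

For $l<l'$ in $\Lambda$, the gauge property gives
$$\frac{q_{l'}}{w_{l'}}\ge\frac12\Big(\frac{4^a}\theta\Big)^{l'-l}\frac{q_l}{w_l}.$$
Restrict $\Lambda$ to a suitable residue class modulo a large integer, and discard finitely many elements. We obtain levels $l_1<l_2<\cdots$ such that, with
$$\bar q_i=q_{l_i},\qquad\bar w_i=w_{l_i},\qquad T_i=\lfloor\bar q_i/(4\bar w_i)\rfloor,$$
we have
$$\sum_i\bar q_i=\infty,\qquad T_1\ge1,\qquad T_{i+1}\ge10T_i,\qquad\bar q_i/8\le T_i\bar w_i\le\bar q_i/4.$$
If $1\le m\le4T_i$, then $m\psi(4^{-l_i})\le\bar q_i\le\kappa(4^{-l_i})/2$. The definition of $\kappa$ then forces
$$\bar q_i\,4^{-pl_i}\le\delta_m^p.\tag{6.6}$$

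*Step 2: the process.* Let the innovations $U_t$ be i.i.d. and uniform on $\mathbb G$. Write $u\sim_iv$ if $u$ and $v$ lie in the same cell of level $l_i$. Let $\sigma_i(t)$ be the largest $s$ such that
$$T_i<t-s\le2T_i\qquad\text{and}\qquad U_s\sim_iU_t,$$
and let $\sigma_i(t)=t$ if there is none.

Put $\Sigma_i=\sigma_i\circ\dots\circ\sigma_1$, with $\Sigma_0$ the identity, and $\tau_i=2(T_1+\dots+T_i)$, with $\tau_0=0$. Then $\tau_i\le4T_i$ and $2\tau_{i-1}<T_i$. We have $t-\tau_i\le\Sigma_i(t)\le t$. Both $\Sigma_i(t)$ and $W_t^i=U_{\Sigma_i(t)}$ are determined by $U_{t-\tau_i},\dots,U_t$.

Since $W_t^i\sim_iW_t^{i-1}$, the limit $W_t=\lim_iW_t^i$ exists and defines a Bernoulli shift. Adding a fixed $v\in\mathbb G$ modulo 2 to every $U_t$ preserves their joint law, leaves all the maps $\sigma_i$ unchanged, and adds $v$ to $W_t$. Hence $W_t$ is uniform.

*Step 3: the rate.* Given $U_{-\tau_{i-1}},\dots,U_0$, the index $\Sigma_{i-1}(0)$ is known, and its $T_i$ candidates at stage $i$ all lie before $-\tau_{i-1}$. Therefore
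$$\mathbb P\{\Sigma_i(0)\ne\Sigma_{i-1}(0)\}\le T_i\bar w_i\le\bar q_i.$$
Given $m$, let $i$ be the first index with $\tau_i\ge m$. Then $W_0^{i-1}$ depends only on the last $m$ innovations. If $j\ge i$ is the first stage from $i$ on at which the index moves, then $W_0\sim_jW_0^{i-1}$. If there is no such stage, then $W_0=W_0^{i-1}$. Consequently
$$\mathbb E\rho(X_0,\iota(W_0^{i-1}))^p\le C\sum_{j\ge i}\bar q_j4^{-pl_j}\le C\bar q_i4^{-pl_i}\sum_{k\ge0}(\theta4^{-p})^k\le C\delta_m^p.$$
Here we used $l_i\in\Lambda$, and then (6.6), which applies because $m\le\tau_i\le4T_i$. The same bound holds with $X_0^{(m)}$ in place of $X_0$. Thus $\|\rho(X_0,X_0^{(m)})\|_p=O(\delta_m)$.

*Step 4: coalescence.* Let $R_i=\Sigma_i(\mathbb Z)$ and $\lambda_i=\mathbb P(0\in R_i)$. Call $t\in R_{i-1}$ *absorbed* if $s=\sigma_i(t)$ satisfies $s\ne t$, $s\in R_{i-1}$ and $\sigma_i(s)=s$. Such an $s$ is not itself absorbed. So deleting the absorbed points does not change the image $\sigma_i(R_{i-1})=R_i$.

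Hence $|R_i\cap[1,n]|$ is at most the number of nonabsorbed points of $R_{i-1}$ in $[1,n+2T_i]$. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives
$$\lambda_i\le\lambda_{i-1}-\mathbb P(0\text{ is absorbed}).$$

The event $\{t\in R_{i-1}\}$ depends only on the $U_s$ with $|s-t|\le\tau_{i-1}$. By the symmetry used in Step 2, it is independent of $U_t$. For $-2T_i\le s<-T_i$, the ranges of dependence around $0$ and $s$ are disjoint, so
$$\mathbb P(0\in R_{i-1},\ s\in R_{i-1},\ U_s\sim_iU_0)=\lambda_{i-1}^2\bar w_i.$$
On this event, $0$ is absorbed with $\sigma_i(0)=s$, unless some other $s'\in[-4T_i,0)$ also has $U_{s'}\sim_iU_0$. The probability that $U_s\sim_iU_0$ and such an $s'$ exists is at most $4T_i\bar w_i^2\le\bar q_i\bar w_i$. Summing over $s$ yields
$$\lambda_{i-1}-\lambda_i\ge T_i\bar w_i\,(\lambda_{i-1}^2-\bar q_i).$$
If the nonincreasing sequence $\lambda_i$ had a limit $\lambda>0$, the right side would eventually exceed $\lambda^2\bar q_i/16$, which is not summable. Hence $\lambda_i\to0$.

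Finally, $\Sigma_i(t)=\Sigma_i(t')$ implies $W_t=W_{t'}$. Therefore $\mathbb ED_n\le(n+\tau_i)\lambda_i$ for every $i$, and $\mathbb ED_n=o(n)$. □

Since $\mathbb ED_n=o(n)$, we can choose a subsequence of levels $l$, and strictly increasing integers $N_l$ along it, such that
$$N_lw_l\to\infty\qquad\text{and}\qquad w_l\,\mathbb ED_{N_l}\to0.\tag{6.7}$$
It suffices to let $N_lw_l$ grow slowly enough. In both necessity proofs we take $Y_t\equiv1$, and $h_n=14\cdot4^{-l}$ from $n=N_l$ until the next of these integers. Then $L^*=0$ and $\tilde g_n=g_n$.

**Proof of Theorem 3.3(b).** Take an orthonormal family $(\phi_{l,c})$ in $L^2[0,1]$, indexed by the levels $l\ge1$ and the cells $c$ of level $l$. Let $c_l(u)$ be the cell of level $l$ containing $u$, and put
$$\iota(u)=\sqrt{120}\sum_{l\ge1}4^{-l}\phi_{l,c_l(u)}.$$
If $l$ is the last level at which $u$ and $v$ share a cell, then $\|\iota(u)-\iota(v)\|=4^{1-l}$. So the images of the cells of level $l$ have diameter at most $4\cdot4^{-l}$ and are at least $16\cdot4^{-l}$ apart. Apply Lemma 6.3, and take every $\mathcal F_k$ equal to the compact set $\iota(\mathbb G)$.

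A ball of radius $r\in[4^{-l},4^{1-l})$ meets at most one of these images, so its mass is at most $w_l\le2\psi(r)$. This gives Assumption 3.1.

For $h_n=14\cdot4^{-l}$ we have $\mathcal N_k(h_n/3)\le1/w_l=o(n)$, which gives Assumption 3.2. The set of points with a nonempty window has mass at most $D_nw_l$, and the rule predicts $0$ elsewhere. By (6.7), $\mathbb EL(g_{N_l})\to1$. □

**Proof of Corollary 3.4.** Theorem 3.3(a) gives $1\Rightarrow2$, dominated convergence gives $2\Rightarrow3$, and Theorem 3.3(b) gives $3\Rightarrow1$. □

**Proof of Theorem 3.6.** The construction proceeds in stages, as do the counterexamples for ergodic data (see [17]). Let $\xi_t=(Y_t,(A_{k,t},Z_{k,t})_{k\ge1})$ consist of independent bits, all fair except that $\mathbb P(Y_t=1)=5/9$. For odd integers $M_k$, let $S_{k,t}$ be the majority of $Z_{k,t},\dots,Z_{k,t-M_k+1}$. Put
$$A'_{k,t}=Y_t+S_{k,t}\pmod2,\qquad X_t=\sum_{k\ge1}(u_kA_{k,t}+v_kA'_{k,t}).$$
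Each of the positive weights $u_1,v_1,u_2,v_2,\dots$ will be at most one tenth of its predecessor. Each weight is then at least nine times the sum of all later ones. At a fixed time, the digits of $X_t$ are i.i.d. fair bits independent of $Y_t$, so $\eta\equiv5/9$.

Suppose that the parameters of index less than $k$ have been chosen. Let $c_t=(A_{j,t},A'_{j,t})_{j<k}$. For each of its $4^{k-1}$ values $c$, set
$$\Gamma_c(n)=\sum_{t=1}^n\mathbb 1_{\{c_t=c\}}\Big[(2Y_t-1)\mathbb 1_{\{A_{k,t}=0\}}-\mathbb 1_{\{A_{k,t}=1,\,Y_t=0,\,A_{k+1,t}=0\}}\Big].$$
Each summand has mean $4^{1-k}(1/18-1/9)<0$ and involves no parameter that is still to be chosen. We now make three choices.

1. By the ergodic theorem, choose $n_k\ge8^k$ such that, with probability at least $7/8$, all the $\Gamma_c(n_k)$ are negative. For $k>1$, also require $n_k>n_{k-1}$ and $h_{n_k}\le v_{k-1}/10$. Put $u_k=h_{n_k}$.
2. Choose $M_k$ so large that $S_{k,1}=\dots=S_{k,n_k}=0$ with probability at least $3/8$. This probability tends to $1/2$ as $M_k\to\infty$, by the central limit theorem.
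3. Put $v_k=\min\{u_k,\delta_{M_k}\}/10$.

The last choice gives $|X_0-X_0^{(m)}|\le\sum_{k:M_k>m}v_k\le\delta_m$.

With probability at least $1/4$, the events in choices 1 and 2 both occur. Then $A'_{k,t}=Y_t$ for $1\le t\le n_k$. Let $x$ be a point of the support with prefix $c$ and digits $A_k=0$, $A_k'=0$, $A_{k+1}=1$. Its window of radius $u_k$:

- excludes the observations with $c_t\ne c$;
- contains those with $c_t=c$ and $A_{k,t}=0$;
- excludes those with $c_t=c$, $A_{k,t}=1$ and $Y_t=1$, for which $X_t-x\ge u_k+8v_k/9$;
- contains those with $c_t=c$, $A_{k,t}=1$, $Y_t=0$ and $A_{k+1,t}=0$, for which $0<X_t-x\le u_k-8u_{k+1}/9$.

All other observations have label $0$. So the vote in (1.1) is at most $\Gamma_c(n_k)<0$. Such points $x$ have total mass $1/8$, and predicting $0$ there costs an excess error of $1/9$. Hence $\mathbb EL(g_{n_k})\ge L^*+1/288$.

For $n_k\le n<n_{k+1}$ we have $h_n\ge u_{k+1}$. Fixing the digits up to $A_{k+1}$ covers the support by $2\cdot4^k=o(n)$ open balls of radius $h_n/2$.

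Finally, let $B$ be a ball centered at a point $x$ of the support. Let $r$ be the first digit position at which some point of the support in $B$ differs from $x$. Then $B$ contains every point of the support that shares the first $r$ digits of $x$, so $\mu(B)\ge2^{-r}$. Membership in $B$ prescribes the first $r-1$ digits, at least half of which are of type $A$. The digits $A_{k,j}$ are independent of $X_i$ when $j\ne i$. Thus
$$\mathbb P(X_i\in B,X_j\in B)\le2^{-3(r-1)/2}\le3\mu(B)^{3/2}.\qquad\square$$

**Proof of Theorem 4.2.** (a) By Lemma 2.4, (2.1) holds with $\psi(r)=r^d$. Fix $\epsilon$, $n_j$ and $Q_j$ as in the proof of Theorem 3.3(a). Take a ball of radius $R\ge1$ and mass at least $1-\epsilon$, and define $s_j$ by $C_0(R/s_j)^d=Q_j$.

For large $j$, let $x_1,\dots,x_N$ be a maximal subset of this ball with mutual distances greater than $s_j$. Assumption 4.1 gives $N\le Q_j$ and, for $r\ge s_j$,
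$$\sum_i\mu(B_{x_i,r})=\int\#\{i:x_i\in B_{x,r}\}\,\mu(dx)\le C_0(r/s_j)^d\le Q_jr^d.$$
So (6.2) holds and $\mu(O_{s_j})\le\epsilon$. The proof of (6.5) applies unchanged. Since $s_j$ is a constant multiple of $n_j^{-1/d}$, we conclude that, almost surely,
$$\mathcal M_{\theta h_n}(P_n,P)\to0\quad\text{for all }\theta>0\text{ and all }(h_n)\text{ with }nh_n^d\to\infty.\tag{6.8}$$
Lemma 6.2 now settles the case of $\tilde g_n$.

For $g_n^K$ we use the classical covering argument (see [7]). Choose $c\in(0,1)$ with $K\ge c$ on $[0,c]$. For $\mu$-almost every $x$ we may define
$$k_h(x,z)=\frac{K(\rho(x,z)/h)}{\int K(\rho(x,z')/h)\,\mu(dz')}.$$
The ball $B_{z,2h}$ is covered by a bounded number of balls of radius $ch/2$. Over each of them, the $\mu$-integral of $1/\mu(B_{x,ch})$ is at most one. Let $\omega$ be the modulus of continuity of $K$. It follows that
$$\int k_h(x,z)\,\mu(dx)\le C,\qquad\int|k_h(x,z)-k_h(x,z')|\,\mu(dx)\le C\omega(\theta)\quad\text{if }\rho(z,z')\le\theta h\le h.$$
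Put
$$F_n(x)=\frac1n\sum_{i=1}^n(2Y_i-1)k_h(x,X_i),\qquad \mathcal A_h\varphi(x)=\int k_h(x,z)\varphi(z)\,\mu(dz).$$
Integrating the two bounds over a coupling of $P_n$ and $P$ gives
$$\|F_n-\mathcal A_h(2\eta-1)\|_{L^1(\mu)}\le C\omega(\theta)+2C\mathcal M_{\theta h}(P_n,P).$$
The operators $\mathcal A_h$ are uniformly bounded on $L^1(\mu)$. As $h\to0$ they converge to the identity on bounded Lipschitz functions, which are dense. By (6.8), $F_n\to2\eta-1$ in $L^1(\mu)$. Finally,
$$L(g_n^K)-L^*=\int_{\{g_n^K\ne g^*\}}|2\eta-1|\,d\mu\le\|F_n-(2\eta-1)\|_{L^1(\mu)}\to0.$$

Now suppose that $X$ has a density $f$ on $\mathbb R^d$. Put $f^1=\eta f$ and $f^0=(1-\eta)f$. Let $f_n^y$ be the part of $f_n$ contributed by the observations with label $y$, and let $H_h=h^{-d}H(\cdot/h)$. With norms taken in $L^1(\mathbb R^d)$, the same coupling argument gives
$$\|f_n^y-H_h*f^y\|_1\le\sup_{|z|\le\theta}\|H(\cdot-z)-H\|_1+2\|H\|_1\,\mathcal M_{\theta h}(P_n,P).$$
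Translation is continuous in $L^1$, and $H_h*f^y\to f^y$. Hence $f_n^y\to f^y$ and $f_n\to f$ in $L^1$. When $H$ is the uniform density on the unit ball, $g_n=\mathbb 1_{\{f_n^1>f_n^0\}}$, and so
$$L(g_n)-L^*\le\|f_n^1-f^1\|_1+\|f_n^0-f^0\|_1\to0.$$

(b) Take $\psi(r)=r^d$, so that $w_l=4^{-ld}$. Let $\iota$ deal the digits cyclically to the binary expansions of the $d$ coordinates. Cells of level $l$ are mapped to cubes of side $4^{-l}$. Lemma 6.3 gives a process with $X$ uniform on $[0,1]^d$.

With the choices following (6.7), $nh_n^d\to\infty$. For fixed $R\ge1$, the set $\Omega_n=\bigcup_{i\le n}B_{X_i,Rh_n}$ has mass at most $CR^dD_nw_l$, which tends to zero in mean along $n=N_l$. All three rules predict $0$ outside $\Omega_n$, so their errors tend to one in probability along this subsequence. Moreover,
$$\int|f_n-f|\ge1-\mu(\Omega_n)-\int_{|z|>R}|H|.$$
Choosing $R$ so that the last integral is less than $1/2$ completes the proof. □

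**Proof of Corollary 4.3.** By Remark 2.2, an $L^p$-$m$-approximable process has rate $\delta_m=1/m$, which satisfies (2.2) when $d\ge2$.

For $d=1$ take $\delta_m=m^{-1}(\log(m+1))^{-1-1/p}$. This sequence is summable, while (2.2) becomes $\sum_m1/(m\log(m+1))=\infty$. The process of Theorem 4.2(b) takes values in $[0,1]$, so it is $L^p$-$m$-approximable. □

**Proof of Theorem 5.1.** Take $\delta_m=m^{-\gamma}$ and $\psi(r)=r^D$ with $D>1/\gamma$. Then (2.1) holds by Lemma 2.4.

For each $k$, finitely many of the balls $B_{z_i,1/(2k)}$ cover a mass greater than $1-1/k$. By the ergodic theorem, the value $s=1/k$ eventually qualifies. Hence $\hat s_n\to0$ almost surely.

Fix $\epsilon\in(0,1/2)$. For each $s\in S_n$ with $s\le s_\epsilon$, apply Lemma 6.1 with $N=\lceil\sqrt n\rceil$, the centers $z_1,\dots,z_N$, and $Q=Ns^{-D}$. Condition (6.2) holds because each ball has mass at most one. Uniformly in these $s$, we have $Q=o(n)$, and (6.1) gives $m_J\le C(\log n)^D$.

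The bounds (6.4) are therefore summable over $s$ and $n$. By the Borel–Cantelli lemma, almost surely for all large $n$, we have $V\le2\epsilon$ for all these $s$ at once. Since $\mu_n(O_{\hat s_n/2})\le\hat s_n$, (6.3) gives
$$\limsup_n\mathcal M_{3\hat s_n}(P_n,P)\le6\epsilon.$$
Let $\epsilon\to0$ and apply Lemma 6.2. □

## 7. Conclusion

For Bernoulli shifts with a given $L^p$ rate and a given small ball gauge, the test (2.1) separates two regimes. When it holds, the sample fills the space at the scales allowed by the covering number condition, and the edited rule is strongly consistent. When it fails, some process in the class produces only $o(n)$ distinct curves. In $\mathbb R^d$ the test with $\psi(r)=r^d$ plays the same role for all distributions at once.

The necessity statements concern the worst process in a class, so particular models may do better. We have not studied the speed at which the error probability converges.
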